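# TANGENTIAL SHARPNESS AND CONVERSE FINITE CONVERGENCE THEOREMS FOR A CLASS OF MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak sharpness of the solution set is the standard sufficient condition for termination of the proximal point method with parameters bounded away from zero. We prove converses for mixed variational inequalities in $\mathbb R^n$ whose mapping is continuous, monotone and constant on the solution set, a class that includes convex minimization. The main theorem assumes in addition that the mapping is $C^1$ and that the data are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. It states that the method terminates from every starting point in every Euclidean metric if and only if, at each solution, the critical cone equals the tangent cone to the solution set. This condition is strictly weaker than weak sharpness. Without the two additional assumptions, termination from every point in a single metric is equivalent to weak sharpness when the solution set is a polyhedron, and no other solution sets have this property. Examples show that constancy, smoothness and polynomial boundedness cannot be dropped from the main theorem.

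**Keywords.** Abadie condition; Finite convergence; Mixed variational inequalities; Proximal point method; Topological degree; Weak sharpness.

**2020 Mathematics Subject Classification.** 49J40, 47H05, 90C25, 90C33.

## 1. Introduction

Rockafellar [20] proved that the proximal point method finds a zero $z$ of a maximal monotone operator in finitely many steps if $0$ is interior to the value of the operator at $z$. Luque [12] gave a version that allows several zeros. For convex programs, Ferris [7] derived termination from weak sharpness, that is, linear growth away from the solution set, and the theory of this condition was developed in [4, 5]. Analogues for variational inequalities appear in [13, 14, 22]. Nguyen and Qin [17] brought these results together for mixed variational inequalities (MVIs). They showed, in particular, that the method terminates when the solution set is weakly sharp and the mapping is monotone and constant on that set.

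All of these conditions are sufficient ones, and they leave open which problems the method actually solves in finitely many steps. The only converse for the exact iteration that we know of is due to Bauschke, Dao, Noll and Phan [1, Proposition 3.1] and concerns convex functions of one variable. The same authors observed in [2] that Douglas–Rachford iterations can terminate when the conditions of Rockafellar and Luque fail.

Two difficulties arise when solutions are not unique. First, termination can depend on the inner product used in the proximal term (Example 3.1), whereas weak sharpness does not. Second, a run that starts near a degenerate solution may drift to a nearby sharp solution and stop there. An infinite run must therefore be aimed exactly at a degenerate solution.

In this paper we work in $\mathbb R^n$, with a continuous monotone mapping that is constant on the solution set, and with parameters bounded away from zero. We call the solution set *tangentially sharp* if every critical direction at a solution is tangent to the solution set. Our main result, Theorem 3.2, treats $C^1$ mappings and tame (for example, semialgebraic) data. The convex term and the feasible set may be nonsmooth. It states:

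> *The proximal point method terminates from every starting point in every Euclidean metric if and only if the solution set is tangentially sharp.*

Sufficiency follows quickly from the known fact that the iterates approach the solution set along normal directions [3, 21]. The substance of the theorem is necessity. We construct a metric in which the drift can be estimated, and then obtain an infinite run from a degree argument.

For a single metric, Theorem 3.1 needs neither smoothness nor tameness. It shows that termination from every point forces linear growth away from the affine hull of the solution set. It forces weak sharpness itself when the solution set is a polyhedron, and weak sharpness on bounded sets for affine mappings with spectrahedral data. We do not characterize termination in a single metric for arbitrary solution sets.

Section 2 fixes notation and lists the known results that we use. Section 3 contains the theorems, their proofs, and examples showing that the hypotheses are needed.

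## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the standard inner product and norm of $\mathbb R^n$. A *metric* is a symmetric positive definite matrix $M$, and $\|x\|_M=\langle Mx,x\rangle^{1/2}$. For a closed convex set $C$, the symbols $d(\cdot,C)$, $P_C$, $T_C(x)$ and $N_C(x)$ denote the distance, projection, tangent cone and normal cone. The support function is $\sigma_C(v)=\sup_{c\in C}\langle c,v\rangle$, and the polar cone is $C^\circ=\{v:\sigma_C(v)\le0\}$.

Throughout, $X\subset\mathbb R^n$ is closed and convex, $\theta:\mathbb R^n\to\mathbb R$ is convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and is monotone on $X$. The MVI asks for $s\in X$ such that
$$\langle F(s),x-s\rangle+\theta(x)-\theta(s)\ge0,\qquad\forall x\in X.\tag{2.1}$$
We assume that its solution set $X^*$ is nonempty. The operator $G:=F+\partial\theta+N_X$ is maximal monotone [19], and $X^*=G^{-1}(0)$ is closed and convex. The *critical cone* at $s\in X^*$ is
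$$K(s):=G(s)^\circ=\{v\in T_X(s):\langle F(s),v\rangle+\theta'(s,v)\le0\}.$$
Monotonicity gives $G(s)\subset N_{X^*}(s)$, and hence $T_{X^*}(s)\subset K(s)$.

We use weak sharpness in the form of [17, Corollary 3.1].

**Definition 2.1.** The set $X^*$ is *weakly sharp* if for each $s\in X^*$ there is $\alpha>0$ such that
$$\langle F(s),x-s\rangle+\theta(x)-\theta(s)\ge\alpha\,d(x,X^*),\qquad\forall x\in X.\tag{2.2}$$
It is *boundedly weakly sharp* if (2.2) holds on each bounded subset of $X$, with $\alpha$ depending also on the subset.

Suppose that $F$ takes a single value $F^*$ on $X^*$, as in [17, Theorem 3.2(i)]. This is automatic if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$, and so it holds for gradients of convex functions. In this case we put
$$\varphi(x):=\langle F^*,x-s\rangle+\theta(x)-\theta(s)\quad(x\in X),\qquad\varphi(x):=+\infty\quad(x\notin X).$$
The function $\varphi$ does not depend on $s\in X^*$, is nonnegative, and vanishes on $X^*$. Moreover, $G=(F-F^*)+\partial\varphi$, so $G(s)=\partial\varphi(s)$ for $s\in X^*$.

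Given a metric $M$, parameters $\lambda_k>0$ and $x_0\in\mathbb R^n$, the proximal point method generates the unique sequence satisfying
$$M(x_k-x_{k+1})=\lambda_kg_{k+1},\qquad g_{k+1}\in G(x_{k+1}),\qquad k\ge0.\tag{2.3}$$
For $M=I$ this is the method (3.20) of [17]. Choosing another metric amounts to a linear change of variables. We call $\{x_k\}$ a *run*. It *terminates* if some $x_k$ lies in $X^*$, after which it is constant.

**Lemma 2.1.** *For every run and every $s\in X^*$:*

(i) $\|x_{k+1}-s\|_M^2+\|x_{k+1}-x_k\|_M^2\le\|x_k-s\|_M^2$;

(ii) $\|g_k\|_{M^{-1}}\le\|x_0-s\|_M/\lambda_0$ *for all* $k\ge1$;

(iii) $x_{k+1}$ *depends continuously on* $(x_k,\lambda_k,M)$;

(iv) *if $\liminf\lambda_k>0$, then $g_k\to0$ and $\{x_k\}$ converges to a solution.*

*Proof.* Parts (i) and (iv) are in [20]. Monotonicity and (2.3) give $\langle g_k-g_{k+1},M^{-1}g_{k+1}\rangle\ge0$, so $\|g_k\|_{M^{-1}}$ is nonincreasing. Thus (ii) follows from (i) with $k=0$. Part (iii) follows from the bound (i), the closedness of the graph of $G$ and uniqueness in (2.3). $\square$

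The problem is called *tame* if $X$, $\theta$ and $F$ are definable in one polynomially bounded o-minimal structure on the real field [6]. Semialgebraic data and globally subanalytic data are tame. We need only the following properties of such a structure.

- **(T1)** Sets described by first-order formulas in definable sets are definable. A definable set with empty interior is nowhere dense. A bounded definable function of $t>0$ has a limit as $t\downarrow0$. See [6].
- **(T2)** Let $f(u,t)$ be definable and, for each $u$, positive for all small $t>0$. Then there is a finite set $P\subset\mathbb R$ such that, for each $u$, the ratio $f(u,t)/t^p$ has a finite positive limit as $t\downarrow0$ for some $p\in P$. See [15, Proposition 5.2].

We also use two other known results.

- **(S)** Let $E$ be a spectrahedron, that is, the solution set of a linear matrix inequality. For each nonempty face $\Phi$ of $E$ and each bounded set $B$, there is $\kappa$ such that $d(w,\Phi)\le\kappa\,d(w,\operatorname{aff}\Phi)$ for all $w\in E\cap B$. This is the amenability of spectrahedra [11].
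- **(D)** Let $Z$ be a Euclidean space, let $\mathcal O$ be a bounded relatively open subset of $[0,1]\times Z$, and let $\Psi:\operatorname{cl}\mathcal O\to Z$ be continuous, with all its zeros in $\mathcal O$. Then the Brouwer degree at $0$ of $\Psi(\mu,\cdot)$ on $\{\zeta:(\mu,\zeta)\in\mathcal O\}$ is independent of $\mu$ [9].

## 3. Main results

**Definition 3.1.** The set $X^*$ is *tangentially sharp* if $K(s)=T_{X^*}(s)$ for every $s\in X^*$. Equivalently,
$$\langle F(s),v\rangle+\theta'(s,v)>0\qquad\text{for all }s\in X^*\text{ and }v\in T_X(s)\setminus T_{X^*}(s).$$

**Remark 3.1.** For convex minimization, this is Abadie's constraint qualification for the inequality that describes the optimal set. It is familiar from the theory of error bounds (see [10]). It holds whenever $G(s)$ generates the cone $N_{X^*}(s)$ for each $s$. In particular, bounded weak sharpness implies it, because (2.2) near $s$ shows that $G(s)$ contains every $\nu\in N_{X^*}(s)$ with $\|\nu\|\le\alpha$.

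We begin with sufficiency. The normality assertion in the next lemma is due to Rockafellar [21]; see also [3].

**Lemma 3.1.** *Consider a run with $\liminf\lambda_k>0$ that does not terminate, and let $s$ be its limit. Every cluster point $w$ of $(x_k-s)/\|x_k-s\|$ satisfies*
$$w\in K(s),\qquad Mw\in N_{X^*}(s),\qquad w\notin T_{X^*}(s).$$
*In particular, no such run exists if $X^*$ is tangentially sharp.*

*Proof.* For $c\in G(s)$ we have $\langle c,x_k-s\rangle\le\langle g_k,x_k-s\rangle$. Since $g_k\to0$, this gives $\langle c,w\rangle\le0$. For $s'\in X^*$, Lemma 2.1(i) gives $\|s-s'\|_M\le\|x_k-s'\|_M$, that is,
$$2\langle M(x_k-s),s'-s\rangle\le\|x_k-s\|_M^2.$$
Hence $Mw\in N_{X^*}(s)$. The last assertion follows from $\langle Mw,w\rangle>0$. $\square$

**Example 3.1.** In $\mathbb R^2$, let $F=0$ and
$$X=\{(a,b):|b|\le a\le1\},\qquad\theta_0(a,b)=\max_{0\le\tau\le1}\tau^6(b+2\tau a-\tau^2).$$
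On $X$, a term of this maximum is positive only if $\tau^2<3a$. Hence $0\le\theta_0\le81a^4$ on $X$. The zero set of $\theta_0$ in $X$ is
$$S_0=\{(a,b):-a\le b\le-a^2\}.$$

(i) Take $\theta=\theta_0$, so that $X^*=S_0$. At a nonzero solution $s=(a,b)$, the set $G(s)$ contains $(-1,-1)$ if $b=-a$, and it contains $a^6(2a,1)$ if $b=-a^2$. Thus $K(s)=T_{X^*}(s)$. At the origin,
$$K(0)=\{|b|\le a\},\qquad T_{X^*}(0)=\{-a\le b\le0\},$$
so $X^*$ is not tangentially sharp. However, $K(0)\cap N_{X^*}(0)=\{0\}$. By Lemma 3.1, every run with $M=I$ and $\liminf\lambda_k>0$ terminates. Theorem 3.2 will show that this fails in some other metric.

(ii) Take $\theta=\max\{\theta_0,b\}$. Again $X^*=S_0$, but now $(0,1)\in G(0)$, and $X^*$ is tangentially sharp. It is not boundedly weakly sharp, since $\theta(a,0)\le81a^4$ while $d((a,0),S_0)\ge a^2/\sqrt5$.

We turn to necessity, starting with a single metric. For a closed convex set $C\ni0$, put
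$$\beta(C):=\inf\{\sigma_C(w):w\in\operatorname{cl}(\mathbb R_+C),\ \|w\|=1\},\qquad\inf\emptyset=+\infty.$$
If $w\in\operatorname{cl}(\mathbb R_+C)$ and $\sigma_C(w)\le0$, then $\langle w,w\rangle\le0$. By compactness and lower semicontinuity, it follows that $\beta(C)>0$.

**Lemma 3.2.** *Let $M=I$. If a run terminates at $s$ and $d(x_0,X^*)<\lambda_0\,\beta(G(s))$, then $x_1=s$.*

*Proof.* Otherwise there is $k\ge1$ with $x_k\ne s=x_{k+1}$. By (2.3), $x_k-s\in\lambda_kG(s)$. Monotonicity and Lemma 2.1(ii) then give
$$\beta(G(s))\,\|x_k-s\|\le\sigma_{G(s)}(x_k-s)\le\langle g_k,x_k-s\rangle\le\lambda_0^{-1}d(x_0,X^*)\,\|x_k-s\|,$$
which is a contradiction. $\square$

**Theorem 3.1.** *Let $F$ be constant on $X^*$ and let $M=I$. Suppose that, for some sequence of positive parameters, the run from every starting point terminates. Then the following hold.*

(i) *There is $\alpha>0$ such that $\varphi(x)\ge\alpha\,d(x,\operatorname{aff}X^*)$ for all $x$.*

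(ii) *If $X^*$ is a polyhedron, then it is weakly sharp.*

(iii) *If $F$ is affine and $\{(x,r):x\in X,\ \theta(x)\le r\}$ is a spectrahedron, then $X^*$ is boundedly weakly sharp.*

*Proof.* Let $s$ be a relative interior point of a convex set $D\subset X^*$. Since $\varphi=0$ on $D$, every $g\in\partial\varphi(s)$ is orthogonal to $D-s$, and so it belongs to $\partial\varphi(s')$ for all $s'\in D$. Therefore $G$ is constant on the relative interior $\operatorname{ri}D$.

(i) Fix $s\in\operatorname{ri}X^*$, and put $L=\operatorname{aff}X^*-s$ and $C=G(s)\subset L^\perp$. Start a run at $x_0=s+\lambda_0y$, where $y\in L^\perp$ is small. It terminates at a point $s'$ with $\|s'-s\|\le\lambda_0\|y\|$. Hence $s'\in\operatorname{ri}X^*$ and $G(s')=C$. By Lemma 3.2, $x_1=s'$, so
$$s-s'+\lambda_0y\in\lambda_0C\subset L^\perp.$$
As $s-s'\in L$, we get $s'=s$ and $y\in C$. Thus $\partial\varphi(s)$ contains a ball of $L^\perp$ centered at $0$, which proves (i).

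(ii) A polyhedron has finitely many faces, so $G$ takes finitely many values on $X^*$. Choose $\alpha>0$ with $\alpha<\beta(G(s))$ for all $s\in X^*$. Given $x\notin X^*$, put $s=P_{X^*}(x)$ and $\nu=\alpha(x-s)/\|x-s\|$.

By Lemma 3.2, the run from $x_0=s+\lambda_0\nu$ has $x_1\in X^*$. Since $x_0-x_1\in\lambda_0G(x_1)\subset N_{X^*}(x_1)$, we have $x_1=P_{X^*}(x_0)=s$. Hence $\nu\in\partial\varphi(s)$, and $\varphi(x)\ge\langle\nu,x-s\rangle=\alpha\,d(x,X^*)$.

(iii) The affine mapping $F$ equals $F^*$ on $\operatorname{aff}X^*$. By (i), every zero of $\varphi$ lies in this affine set, and therefore solves (2.1). So $\Phi=X^*\times\{0\}$ is a face of the epigraph of $\varphi$, which is a spectrahedron. For $x$ in a bounded subset of $X$, apply (S) to $(x,\varphi(x))$. Together with (i), this gives
$$d(x,X^*)\le\kappa\big(d(x,\operatorname{aff}X^*)+\varphi(x)\big)\le\kappa(1+\alpha^{-1})\,\varphi(x).\qquad\square$$

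**Remark 3.2.** By Remark 3.1 and Lemma 3.1, parts (ii) and (iii) are equivalences when $\liminf\lambda_k>0$. Part (ii) covers every problem with a unique solution. Part (iii) covers linear and convex quadratic programs with second-order cone or semidefinite constraints.

Finite dimension is essential. In $\ell^2$, take $F=0$, $X=\{x:|x_i|\le1/i\text{ for all }i\}$ and $\theta(x)=\sum_i|x_i|/i$. With $\lambda_k=1$, every run reaches $X^*=\{0\}$ within two steps. Yet $\theta(x)=\|x\|/i$ on the $i$th coordinate axis, so $X^*$ is not weakly sharp.

Part (ii) of Theorem 3.1 extends to no other solution set.

**Proposition 3.1.** *Let $S\subset\mathbb R^n$ be a nonempty closed convex set that is not a polyhedron. There is a problem (2.1) with $F=0$ and $X^*=S$ whose solution set is tangentially sharp but not weakly sharp.*

*Proof.* We may assume that $0\in\operatorname{ri}S$. Let $X=\operatorname{span}S$ and
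$$D=\{\nu\in X:\langle\nu,x\rangle\le1\text{ for all }x\in S\}.$$
Then $D$ is compact and convex, and $S=\{x\in X:\langle\nu,x\rangle\le1\text{ for all }\nu\in D\}$. Thus $D$ is not a polytope. By Straszewicz's theorem [18, Theorem 18.6], it has infinitely many exposed points.

Choose nonzero exposed points $\nu_j$, $j\ge1$, with pairwise disjoint neighborhoods. Let $e_j\in X$ expose $\nu_j$, normalized by $\langle\nu_j,e_j\rangle=1$. If $p_j=(1+\eta_j)e_j$ with $\eta_j>0$ small enough, the sets $W_j=\{\nu\in D:\langle\nu,p_j\rangle>1\}$ are pairwise disjoint. Put $\omega=1/j$ on $W_j$ and $\omega=1$ on the rest of $D$, and define
$$\theta(x)=\sup_{\nu\in D}\ \omega(\nu)\max\{\langle\nu,x\rangle-1,\,0\}.$$

Then $X^*=S$. For $s\in S$, the cone $N_S(s)$ is generated by $X^\perp$ and the vectors $\nu\in D$ with $\langle\nu,s\rangle=1$. Each such $\nu$ satisfies $\omega(\nu)\nu\in\partial\theta(s)$. Hence $S$ is tangentially sharp. Finally, $p_j\notin S$ and
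$$\theta(p_j)\le j^{-1}\max_{\nu\in D}\|\nu\|\cdot d(p_j,S),$$
so $S$ is not weakly sharp. $\square$

We now state the main result, in which the solution set need not be polyhedral.

**Theorem 3.2.** *Suppose that the problem is tame and that $F$ is of class $C^1$ and constant on $X^*$. The following are equivalent.*

(a) *$X^*$ is tangentially sharp.*

(b) *For every metric and all parameters with $\liminf\lambda_k>0$, the run from every starting point terminates.*

(c) *For every metric there is a sequence of positive parameters for which the run from every starting point terminates.*

*Proof.* Lemma 3.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume that (c) holds and that $K(s)\ne T_{X^*}(s)$ for some solution $s$. We shall construct a metric in which every sequence of positive parameters admits a run that does not terminate.

Translate so that $s=0$, and write $F$ for $F-F^*$. Then $G=F+\partial\varphi$ and $F=0$ on $X^*$. Put
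$$L=\operatorname{span}X^*,\qquad C=G(0)=\partial\varphi(0),\qquad K=C^\circ.$$

**Step 1. Reduction to $L$.** Write $x=u+y$ with $u\in L$ and $y\in L^\perp$. By Theorem 3.1(i),
$$\varphi(u+y)\ge\alpha\|y\|.\tag{3.1}$$
Hence $C$ contains a ball of $L^\perp$ centered at $0$, and $T_{X^*}(0)\subsetneq K\subset L$. Interiors of subsets of $L$ will be taken relative to $L$. Since $T_{X^*}(0)$ is closed and spans $L$, the set
$$\Omega:=\operatorname{int}K\setminus T_{X^*}(0)$$
is a nonempty open cone.

For $u\in L$, define
$$A(u)=P_LF(u),\qquad\ell(u)=\inf_{y\in L^\perp}\varphi(u+y),$$
$$b(u)=\ell(u)+|\langle A(u),u\rangle|,\qquad m(u)=\ell(u)+\|u\|\,\|A(u)\|.$$
Thus $0\le\ell\le b\le m$. The convex function $\ell$ is a version of the $\mathcal U$-Lagrangian of [8]. If $\ell(u)<\infty$, then (3.1) shows that the infimum is attained at a point $\hat x(u)\in X$ with $\|\hat x(u)-u\|\le\ell(u)/\alpha$.

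Since $F$ vanishes on $X^*$, its derivative at $0$ vanishes on $L$. Therefore
$$A(u)=o(\|u\|).\tag{3.2}$$
We have $\partial\ell(0)=C\cap L$. By [18, Theorem 23.2], the closure of $\ell'(0,\cdot)$ is $\sigma_{C\cap L}$, which vanishes on $K$. A convex function agrees with its closure on the interior of the domain of that closure. So $\ell(tu)=o(t)$ for $u\in\operatorname{int}K$.

Suppose that $m(u)=0$ and $\|F(u)\|\le\alpha$. Then $\varphi(u)=0$ and $F(u)\in L^\perp$, and (3.1) gives $-F(u)\in\partial\varphi(u)$. Thus $u\in X^*$. It follows that, for each $u\in\Omega$,
$$m(tu)>0\ \text{ for small }t>0,\qquad m(tu)=o(t).\tag{3.3}$$

Let $\Lambda$ be a Lipschitz constant of $F$ on the unit ball, and fix $r\in(0,1]$ with $6\Lambda r\le\alpha$. Let $x=u+y$ and $x'=u'+y'$ be points of $X$ of norm at most $r$. Then
$$\begin{aligned}\big|\langle F(x'),x'-x\rangle-\langle A(u'),u'-u\rangle\big|&=\big|\langle F(x')-F(u'),x'-x\rangle+\langle F(u'),y'-y\rangle\big|\\&\le3\Lambda r(\|y\|+\|y'\|)\le\tfrac12\big(\varphi(x)+\varphi(x')\big).\end{aligned}\tag{3.4}$$
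For such points and $g\in G(x)$, we deduce that
$$\langle A(u')-A(u),u'-u\rangle\ge-\varphi(x)-\varphi(x'),\tag{3.5}$$
$$\langle g,x\rangle\ge\tfrac12\,b(u),\tag{3.6}$$
$$\langle g,x'\rangle\le\langle g,x\rangle+\|A(u')\|\big(\|u'\|+\|u\|\big)+\tfrac32\varphi(x').\tag{3.7}$$

To obtain (3.5), apply (3.4) in both orders and use the monotonicity of $F$. For (3.6), note that $\langle g,x\rangle\ge\langle F(x),x\rangle+\varphi(x)$ and $\langle F(x),x\rangle\ge0$, and apply (3.4) to the points $0$ and $x$. For (3.7), combine (3.4) with
$$\langle g,x'-x\rangle\le\langle F(x'),x'-x\rangle+\varphi(x')-\varphi(x).$$

**Step 2. Directions of uniform growth.** We claim that there are a unit vector $v\in L$ and constants $\delta\in(0,1]$, $p>1$ and $c_1,c_2,t_*>0$ such that the ball $B=\{u\in L:\|u-v\|\le\delta\}$ lies in $\Omega$ and
$$c_1t^p\le b(tu)\le m(tu)\le c_2t^p\qquad(u\in B,\ 0<t\le t_*).\tag{3.8}$$

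By (3.3) and (T2), $\Omega$ is the union of the countably many definable sets
$$\{u\in\Omega:\ t^p/j\le m(tu)\le jt^p\text{ for }0<t\le1/j\},\qquad p\in P,\ j\ge1.$$
By (T1) and Baire's theorem, one of them contains an open ball $B_1$. By (3.3), its exponent satisfies $p>1$.

Suppose that $b(tu)=o(t^p)$ for all $u$ in some open ball $B_2\subset B_1$. Let $D$ be the open cone generated by $B_2$. For $u\in D$ we have $\ell(tu)=o(t^p)$, so the limit
$$A_0(u)=\lim_{t\downarrow0}t^{1-p}A(tu)$$
exists by (T1) and is nonzero. By (3.2), this forces $p>2$. The mapping $A_0$ is homogeneous of degree $p-1$ and satisfies $\langle A_0(u),u\rangle=0$.

For $u,w\in D$, apply (3.5) to $\hat x(tu)$ and $\hat x(tw)$, divide by $t^p$ and let $t\downarrow0$. This gives
$$\langle A_0(u),w\rangle+\langle A_0(w),u\rangle\le0.$$
Replace $u$ by $\eta u$, divide by $\eta^{p-1}$ and let $\eta\to\infty$. We obtain $\langle A_0(u),w\rangle\le0$ for all $w\in D$. Equality holds at the interior point $w=u$, so $A_0(u)=0$, a contradiction.

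Hence the definable set $\{u\in B_1:b(tu)=o(t^p)\}$ is nowhere dense. By (T1), the rest of $B_1$ is covered by the definable sets
$$\{u\in B_1:\ b(tu)\ge t^p/j\text{ for }0<t\le1/j\},\qquad j\ge1.$$
One of these contains a ball, and rescaling proves the claim.

Decrease $t_*$ so that $2t_*\le r$ and $c_2t_*^{p-1}\le\alpha$. Put $Z=L\cap v^\perp$. For $0<\rho\le t_*$ and $z'\in Z$ with $\|z'\|\le1$, consider the test point
$$x'=\hat x\big(\rho(v+\delta z')\big).$$
It satisfies $\|x'\|\le2\rho$ and $P_Zx'=\rho\delta z'$. By (3.7) and (3.8),
$$\langle g,x'\rangle\le\langle g,x\rangle+3c_2\rho^p\qquad\text{whenever }g\in G(x)\text{ and }\|x\|\le2\rho.\tag{3.9}$$

**Step 3. The metric and a family of runs.** For $0<\varepsilon\le1$, let $M_\varepsilon$ be the identity on $Z^\perp$ and $\varepsilon^{-2}$ times the identity on $Z$. Set
$$c_3=1+3\cdot2^{p+1}\frac{c_2}{c_1},\qquad c_4=\frac{4+2c_3}{\delta},\qquad\varepsilon_0=\min\Big\{\delta,\frac1{16c_4}\Big\}.$$
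The required metric will be $M_{\varepsilon_0}$. Now fix arbitrary positive parameters $\{\lambda_k\}$.

By compactness and lower semicontinuity, there is $\kappa>0$ such that $\|w\|\le1$ and $\sigma_C(w)\le\kappa$ imply $d(w,K)\le\delta/4$. Choose $\tau>0$ with $2\tau\le\min\{t_*,\kappa\lambda_0\}$.

Let $\varepsilon\in(0,\varepsilon_0]$, $\mu\in[0,1]$ and $\zeta\in Z$ with $\|\zeta\|\le\tau$. Consider the run in the metric $M_\varepsilon$ with starting point and parameters
$$x_0=\tau v+\varepsilon\zeta,\qquad\lambda_0'=\lambda_0,\qquad\lambda_k'=\mu\lambda_k\quad(k\ge1).$$
For $\mu=0$, we put $x_k=x_1$ and $g_k=g_1$ for all $k\ge1$, so that (2.3) still holds. Each $x_k$ is continuous in $(\varepsilon,\mu,\zeta)$. This follows from Lemma 2.1(iii) and, at $\mu=0$, from the bound in Lemma 2.1(ii).

Write $x_k=t_kv+z_k+y_k$ with $z_k\in Z$ and $y_k\in L^\perp$, and put
$$\rho_k=\|x_k\|_{M_\varepsilon}=\big(t_k^2+\varepsilon^{-2}\|z_k\|^2+\|y_k\|^2\big)^{1/2},\qquad a_k=\langle g_k,x_k\rangle\ge0.$$
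The sequence $\rho_k$ is nonincreasing, and $\|x_k\|\le\rho_k\le2\tau$. For $k\ge1$,
$$\lambda_{k-1}'a_k=\langle M_\varepsilon x_{k-1},x_k\rangle-\rho_k^2\le(\rho_{k-1}-\rho_k)\rho_k.\tag{3.10}$$
Monotonicity and Lemma 2.1(ii) give $\sigma_C(x_k)\le a_k\le\kappa\rho_k$ for $k\ge1$. Also $x_0\in\tau B\subset K$. Since $K\subset L$, we obtain
$$\|y_k\|\le d(x_k,K)\le\delta\rho_k/4\qquad(k\ge0).\tag{3.11}$$

*No iterate equals $0$.* Suppose that $x_k\ne0=x_{k+1}$. By (2.3), the vector $c=M_\varepsilon x_k/\rho_k$ lies in $\mathbb R_+C\subset K^\circ$. Its component in $Z^\perp$ has norm at most $1$. Since $B\subset K$, we have $\delta\|P_Zc\|\le-\langle c,v\rangle\le1$. Hence $\|c\|\le2/\delta$, and (3.11) gives
$$\rho_k=\langle c,x_k\rangle\le\|c\|\,d(x_k,K)\le\rho_k/2,$$
which is impossible.

We also record an estimate for the drift in $Z$. Let $j<k$, $0<\rho\le t_*$ and $\rho_{j+1}\le2\rho$. Choose $z'$ so that $\langle z_j-z_k,z'\rangle=\|z_j-z_k\|$. The corresponding test point satisfies
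$$\langle M_\varepsilon(x_j-x_k),x'\rangle\ge\delta\rho\,\varepsilon^{-2}\|z_j-z_k\|-4\rho\rho_j.$$
Since $M_\varepsilon(x_j-x_k)=\sum_{i=j+1}^k\lambda_{i-1}'g_i$, inequality (3.9) yields
$$\delta\rho\,\varepsilon^{-2}\|z_j-z_k\|\le4\rho\rho_j+\sum_{i=j+1}^k\lambda_{i-1}'\big(a_i+3c_2\rho^p\big).\tag{3.12}$$

**Step 4. An a priori estimate.** Let $N\ge1$, and suppose that $z_N=0$ and $t_N\ge0$. We prove by backward induction that
$$\|z_j\|\le\varepsilon\rho_j/4\quad\text{and}\quad t_j\ge\sqrt{7/8}\,\rho_j\qquad(0\le j\le N).\tag{3.13}$$
For $j=N$ this follows from (3.11).

Assume (3.13) for the indices $j+1,\dots,N$. For these indices $i$ we have $v+z_i/t_i\in B$. Thus (3.6) and (3.8) give
$$a_i\ge c_12^{-p-1}\rho_i^p.$$
Let $j\le h<k\le N$ and $\rho_{h+1}\le2\rho_k$. For $h<i\le k$ we then have $a_i+3c_2\rho_k^p\le c_3a_i$. By (3.10),
$$\sum_{i=h+1}^k\lambda_{i-1}'a_i\le\rho_{h+1}\rho_h\le2\rho_k\rho_h.$$
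Using (3.12) with $\rho=\rho_k$, we get
$$\|z_h-z_k\|\le c_4\varepsilon^2\rho_h.\tag{3.14}$$

Put $j_0=j$. As long as $j_l<N$, let $j_{l+1}$ be the largest $k\le N$ with $\rho_k\ge\rho_{j_l+1}/2$. Then $j_{l+1}>j_l$, and (3.14) applies to the pair $(j_l,j_{l+1})$. Whenever $j_{l+2}$ is defined,
$$\rho_{j_{l+2}}\le\rho_{j_{l+1}+1}\le\rho_{j_l}/2.$$
Therefore $\sum_l\rho_{j_l}\le4\rho_j$. Summing (3.14) and using $z_N=0$, we obtain
$$\|z_j\|\le4c_4\varepsilon^2\rho_j\le\varepsilon\rho_j/4.$$

Together with (3.11), this gives $t_j^2\ge\frac78\rho_j^2$. It remains to determine the sign of $t_j$. By the equality in (3.10),
$$0<\langle M_\varepsilon x_j,x_{j+1}\rangle\le t_jt_{j+1}+\tfrac18\rho_j\rho_{j+1}.$$
Since $|t_jt_{j+1}|\ge\frac78\rho_j\rho_{j+1}$ and $t_{j+1}>0$, we conclude that $t_j>0$. This proves (3.13).

**Step 5. Choice of the starting point.** Apply (3.12) with $j=0$, $k=1$ and $\rho=\tau$. By (3.10), its right side is bounded independently of $\varepsilon$ and $\zeta$. Hence $\|z_0-z_1\|=O(\varepsilon^2)$ uniformly in $\zeta$. As $z_0=\varepsilon\zeta$, there is $\varepsilon_1\in(0,\varepsilon_0]$ such that, for $\varepsilon=\varepsilon_1$,
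$$\|z_1/\varepsilon_1-\zeta\|<\tau\qquad\text{whenever }\|\zeta\|\le\tau.\tag{3.15}$$

Fix $N\ge1$. Let $\varepsilon=(1-\mu)\varepsilon_1+\mu\varepsilon_0$, and define
$$\Psi(\mu,\zeta)=z_N/\varepsilon,\qquad\mathcal O=\{(\mu,\zeta)\in[0,1]\times Z:\|\zeta\|<\tau,\ t_N>0\}.$$
At a zero of $\Psi$ in $\operatorname{cl}\mathcal O$, Step 4 gives $t_N>0$ and $\|\zeta\|\le\rho_0/4<\tau$. So all such zeros lie in $\mathcal O$.

For $\mu=0$ we have $x_N=x_1$. By (3.15), $\Psi(0,\cdot)$ has degree one on the ball $\|\zeta\|<\tau$. At each of its zeros, $z_1=0$ and $y_0=0$, so
$$\tau t_1=\langle M_{\varepsilon_1}x_0,x_1\rangle\ge\rho_1^2>0.$$
By excision, its degree on the slice of $\mathcal O$ at $\mu=0$ is also one. By (D), there is $\zeta^N$ with $(1,\zeta^N)\in\mathcal O$ and $\Psi(1,\zeta^N)=0$. (If $Z=\{0\}$, the same conclusion holds because $t_N$ is continuous in $\mu$, is positive at $\mu=0$ and, by Step 4, never vanishes.)

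Thus the run from $\tau v+\varepsilon_0\zeta^N$, with metric $M_{\varepsilon_0}$ and parameters $\{\lambda_k\}$, satisfies (3.13) up to index $N$. Let $\zeta$ be a cluster point of $\{\zeta^N\}$. By continuity, the run from $\tau v+\varepsilon_0\zeta$ satisfies (3.13) for every index. By Step 3, all its $\rho_k$ are positive. Consequently,
$$P_Lx_k=t_k\,(v+z_k/t_k)\in\Omega\qquad\text{for all }k.$$
Since $X^*\subset L$ and $X^*\cap\Omega=\emptyset$, no $x_k$ is a solution. The parameters were arbitrary, so this contradicts (c). $\square$

Taking $F=0$ gives the corresponding converse to the theorem of Ferris.

**Corollary 3.1.** *Let $\theta:\mathbb R^n\to\mathbb R$ be a semialgebraic convex function that attains its minimum over a closed convex semialgebraic set $X$, and let $X^*$ be the set of minimizers. The proximal point method with $\lambda_k=1$ terminates from every point in every metric if and only if*
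$$\{v\in T_X(s):\theta'(s,v)\le0\}=T_{X^*}(s)\qquad\text{for all }s\in X^*.$$

We close by showing that each of the three hypotheses of Theorem 3.2 is needed. Let $R(a,b)=(-b,a)$.

**Lemma 3.3.** *No run in $\mathbb R^2$ has all of the following properties: $x_k\to0$; for large $k$, the vectors $x_k$ and $g_k$ are nonzero and $x_k$ lies in a fixed closed half-plane bounded by a line through $0$; the angle between $g_k$ and $Rx_k$ tends to $0$.*

*Proof.* The matrix $M^{-1/2}RM^{-1/2}$ is a positive multiple of $R$, so we may assume that $M=I$. In complex notation, (2.3) reads
$$x_{k-1}=x_k(1+r_ke^{i\vartheta_k}),\qquad r_k>0,\quad\vartheta_k\to\pi/2.$$
For large $k$, the arguments of the factors $1+r_ke^{i\vartheta_k}$ lie in $(0,\pi)$. Their sum is at most $\pi$, because the iterates stay in a half-plane. Hence $r_k\to0$ and $\sum r_k<\infty$. Since $\|x_k\|\ge\|x_{k-1}\|/(1+r_k)$, the iterates cannot tend to $0$. $\square$

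**Example 3.2.** In each of the following problems, $K(s)=T_{X^*}(s)$ fails exactly at $s=0$, and yet statement (b) of Theorem 3.2 holds. To prove this, suppose that a run with $\liminf\lambda_k>0$ does not terminate. By Lemma 3.1, it converges to $0$. In each case we verify the remaining properties in Lemma 3.3, which gives a contradiction. We write $t_+=\max\{t,0\}$.

(i) *$F$ is linear but not constant on $X^*$.* Let $X=\{(a,b):b\ge0\}$, $\theta=0$ and $F=R$. Then $X^*=\mathbb R_+\times\{0\}$ and $K(0)=X$. At every $x\in X\setminus X^*$, the set $G(x)$ consists of positive multiples of $Rx$, so Lemma 3.3 applies. This is close in spirit to the examples of [2].

In the other two problems, $X$, $\theta_0$ and $S_0$ are those of Example 3.1. The solution set is $S_0$, with the same critical cones as in Example 3.1(i). Write $x_k=(a_k,b_k)$ and $q_k=b_k/a_k$. By Lemma 3.1, $\liminf q_k>0$. For large $k$, a nonzero normal to $X$ at $x_k$ can occur only when $q_k=1$, and it is then a positive multiple of $Rx_k$.

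(ii) *The data are semialgebraic and $F=0$ on $X^*$, but $F$ is only Lipschitz.* Let $\theta=\theta_0$. On $X$, put $F(x)=(b_+/a)Rx$ and $F(0)=0$, and extend $F$ by composing with $P_X$. For $x=a(1,q)$ and $x'=a'(1,q')$ in $X$,
$$\langle F(x)-F(x'),x-x'\rangle=aa'(q-q')(q_+-q'_+)\ge0.$$
Taking $x=0$ in (2.1) shows that $\theta_0$ vanishes at every solution, so $X^*=S_0$. Subgradients of $\theta_0$ at $x_k$ have norm $O(a_k^3)$, whereas $F(x_k)=q_kRx_k$. Hence Lemma 3.3 applies.

(iii) *$F=0$, but the problem is not tame.* Let $\theta=\max\{\theta_0,\theta_1\}$, where
$$\theta_1(a,b)=\max_{0\le q\le1}(b-qa)_+^{\,3-q}.$$
The convex function $\theta_1$ vanishes on $S_0$ and is at most $a^2$ on $X$. For large $k$ we have $\theta_1(x_k)\ge b_k^3>\theta_0(x_k)$, so $\theta=\theta_1$ near $x_k$.

Fix $0<\eta<\liminf q_k$. At $x_k$, the terms with $q\ge q_k$ vanish, and those with $q\le q_k-\eta$ are at most $a_k^{3-q_k+\eta}$. The term with $q=q_k-\eta/2$ is at least $(\eta/2)^3a_k^{3-q_k+\eta/2}$. So, for large $k$, every maximizing $q$ is within $\eta$ of $q_k$. It follows that $g_k$ is a positive combination of vectors $(-q,1)$ with $|q-q_k|\le\eta$. Since $Rx_k=a_k(-q_k,1)$ and $\eta$ is arbitrary, Lemma 3.3 applies.

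**Remark 3.3.** The data in Example 3.2(iii) are definable using the exponential function. By Miller's dichotomy [16], an o-minimal structure on the real field either is polynomially bounded or defines the exponential. Therefore the equivalence in Theorem 3.2 holds for all problems definable in a given o-minimal structure, with $F$ of class $C^1$ and constant on $X^*$, exactly when that structure is polynomially bounded.
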